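# Minimax Performative Policy Learning with Utility-Maximizing Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study performative policy learning, in which each agent inspects a released treatment policy and moves a manipulable feature to one of $K$ levels. The existing guarantee for this model requires a concave policy value and a smooth response law shared by all agents. We show that utility maximization alone makes the global optimum learnable, and we determine the cost.

Let manipulation costs be unknown and depend arbitrarily on fixed features and potential outcomes, and let treatment probabilities have $b$ bits. For fixed $K$ and any finite policy class $\Pi$, we estimate the value of every policy to within $\epsilon$ from $\mathrm{poly}(b)\,\epsilon^{-3}\log|\Pi|$ agents in $O(b/\log b)$ deployments. The exponent 3 is optimal, and it depends neither on $K$ nor on the dimension of the fixed features. The number of deployments is optimal for high-precision policies.

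When treatment probabilities have resolution $\epsilon$, the optimal exponent becomes $4$ for arbitrary nondecreasing utilities, $K+1$ for additive costs with a single deployment, and $K+2$ for agents who respond monotonically without maximizing a utility.

## 1 Introduction

A rule for allocating loans or admissions changes the population to which it is applied. Applicants compare their chances under the profiles they could attain and invest in the profile that serves them best. The value of a rule therefore cannot be read off data collected under another rule.

Strategic classification [2] describes this response through the utility of each agent. Performative prediction [3] describes it through a map from models to data distributions. In both settings, guarantees for finding the best model usually rest on a parametric form or on convexity.

Chen, Chen and Li [1] proposed a way around parametric forms. They split the features into a high-dimensional fixed part $v$ and a manipulable part $u$ with $K$ levels. An agent then reacts to a policy $\pi$ only through the *evaluation vector* $(\pi(u,v))_u$. They fit a behavior model on this vector and run gradient ascent. Their theorem bounds the gradient norm under several conditions:

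- the value is smooth and concave;
- the behavior model is bounded below and lies in a reproducing kernel Hilbert space;
- $v$ affects behavior only through the evaluation vector.

As they note, best responses often violate the realizability condition.

We ask what the evaluation vector achieves without these conditions. **How many agents, and how many deployments, does it take to find the globally optimal policy when all we know is that agents maximize utility?**

There are two obstacles. At resolution $\epsilon$ there are about $\epsilon^{-K}$ evaluation vectors, so treating them as the arms of a contextual bandit costs $\epsilon^{-(K+2)}\log|\Pi|$ agents. Also, if behavior depends freely on $v$ and each $v$ is seen only once, the behavior model cannot be estimated at all.

### 1.1 Our work

We show that the policy value can be learned even when the behavior model cannot. Utility maximization gives each agent a hidden threshold vector. We locate these thresholds from coarse to fine. At each scale we keep, for every $v$, a short list of regions that covers almost all the probability mass that any policy in $\Pi$ needs.

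**Contributions.**

1. We give an algorithm that evaluates all policies in $\Pi$ simultaneously, and so finds a globally near-optimal one (Theorem 1). It needs no concavity, smoothness, overlap or outcome model.
2. We prove matching lower bounds (Theorem 2). For fixed $K$ and treatment probabilities of resolution $\epsilon$, the worst-case number of agents is $\tilde\Theta(\epsilon^{-\alpha}\log|\Pi|)$, with $\alpha$ given in Table 1.
3. For $b$-bit probabilities with $b\ge 2\log_2(1/\epsilon)$, we show that $\Theta(b/\log b)$ deployments are necessary and sufficient for the near-optimal sample size under additive costs.
4. At fixed accuracy and precision, the dependence on $K$ is at most $\exp(\tilde O(\sqrt K))$. No bound is jointly polynomial in $K$ and $1/\epsilon$.

| Agents | One deployment | $O(\log(1/\epsilon))$ or unlimited deployments |
|---|---|---|
| Maximize treatment probability minus a cost | $K+1$ | **3** |
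| Maximize any nondecreasing utility | $K+2$ | **4** |
| Respond monotonically | $K+2$ | $K+2$ |

*Table 1: The minimax exponent $\alpha$.*

### 1.2 Related works

**Strategic Classification.** Unknown manipulations are studied in [5, 6] for binary classifiers and agents who move within a feasible set. Our agents weigh a treatment probability against a private cost, and manipulation changes their outcomes.

**Performative Prediction and Policy Learning.** Performative optima have been obtained under convexity or parametric distribution maps [7, 8], and by zooming methods whose worst-case cost is exponential in the parameter dimension [9]. Farina and Perdomo [10] study the number of deployments needed for stability. Munro [4] shows that optimal policies for strategic agents may have to randomize, which is why fractional treatment probabilities matter.

**Learning from Threshold Queries.** The exponent 3 for a single threshold goes back to Kleinberg and Leighton [11]. The closest work is by Castiglioni, Lunghi and Marchesi [12]. They learn one $d$-dimensional distribution function on a grid from $\epsilon^{-3}\log^{O(d)}$ one-bit queries, and we take from them the idea of refining only boxes of large mass. Their method queries the same distribution repeatedly, so it does not apply when the distribution changes with $v$. We obtain their rate with arbitrary contexts and unknown payoffs, in few rounds, and with subexponential dependence on the dimension. The last improvement uses approximate inclusion–exclusion [15, 16], which was applied to choice models in [17].

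**Contextual Bandits.** Our pruning step adapts low-variance exploration [13], in particular the multiplicative-weights version that Erez et al. [14] developed from earlier work on list learning. Their bound for sparse rewards contains a term $|\mathcal A|/\epsilon$, where $\mathcal A$ is the action set. Here $|\mathcal A|$ would be of order $\epsilon^{-(K-1)}$. Moreover, the sparse quantities in our problem are never observed, and only signed noisy estimates of them are available.

## 2 Problem Setup

### 2.1 Multi-period setting

Let $\mathcal U=\{1,\dots,K\}$ with $K\ge2$, put $d=K-1$, and let $\mathcal V$ be any measurable space. Treatment probabilities, or *propensities*, lie in $G=\{0,1/L,\dots,1\}$, where $L=2^b$ and $b\ge1$. Section 5 treats real propensities.

A policy is a measurable map $\pi:\mathcal U\times\mathcal V\to G$. Its evaluation vector at $v$ is $\zeta(v,\pi)=(\pi(u,v))_{u\in\mathcal U}$. We call any $\zeta\in G^K$ a *menu*.

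An agent consists of a fixed feature $v$, a choice rule $a:G^K\to\mathcal U$, and potential outcomes $Y_u(0),Y_u(1)\in[-1,1]$ for each level $u$. Agents are i.i.d. from an unknown joint law, the *population*. Deployment $t=1,\dots,T$ proceeds as follows.

1. Using the data of earlier deployments, the principal chooses a batch size and releases a policy.
2. Each new agent sees its menu $\zeta$ and reports $v$ and $a=a(\zeta)$.
3. The principal draws $Z\sim\mathrm{Bernoulli}(\zeta_a)$ and observes $Y=Y_a(Z)$.

As in a randomized experiment, each agent holds a ticket that it cannot alter, consisting of its position in the batch and a random number. A released policy may use the ticket as an extra fixed feature, and it need not belong to $\Pi$. We write $N$ for the bound on the total number of agents.

### 2.2 Policy value and agent behavior

Put $\bar Y_u(z)=zY_u(1)+(1-z)Y_u(0)$. The performative value is
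$$V(\pi)=\mathbb E\big[\bar Y_{a(\zeta)}(\zeta_{a(\zeta)})\big],\qquad \zeta=\zeta(v,\pi).$$
When the untreated outcome does not depend on $u$, as in the loan example of [1], this equals their objective up to a constant. A policy is *$\epsilon$-optimal* if its value is at least $\max_{\pi\in\Pi}V(\pi)-\epsilon$. The class $\Pi$ is finite. For a neural network with $p$ weights stored in fixed precision, $\log|\Pi|=O(p)$.

**Assumption 1 (Utility maximization).** Each agent has nondecreasing functions $U_u:G\to\mathbb R$ and reports $a(\zeta)=\arg\max_uU_u(\zeta_u)$. Ties are broken by a fixed order on $\mathcal U$, which may depend on the agent.

**Assumption 2 (Additive cost).** In addition, $U_u(z)=z-c_u$ for agent-specific real numbers $c_u$.

The best-response, noisy-utility and softmax mechanisms of [1] all satisfy Assumption 2, with the Gaussian or Gumbel noise absorbed into $c_u$. Assumption 1 also allows arbitrary attitudes to risk, and benefits that vary with $u$. Neither assumption restricts the joint law of fixed features, utilities and outcomes.

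## 3 Main Methodology

### 3.1 Encode the response by a threshold

We partition $G$ into at most $B$ *bands*.

- Under Assumption 1 alone, the bands are singletons and $B=L+1$.
- Under Assumption 2, the bands are $\{0\}$, $\{1\}$, and the classes of the remaining $z$ that share the pair $(\lceil\log_2z\rceil,\lceil\log_2(1-z)\rceil)$. Here $B=2b+3$.

Within a band, each of $z$ and $1-z$ varies by at most a factor of 2.

Fix a level $u$. For a menu $\zeta$, define its *advantage vector*
$$x(\zeta)=\big(L(1+\zeta_u-\zeta_w)\big)_{w\ne u}\in\{0,\dots,2L\}^d .$$
Vector inequalities are coordinatewise. The symbol $\infty$ denotes a point that lies below no vector and belongs to no box.

**Lemma 1.** For every band $I$, each agent has a threshold $\Theta_I\in\{0,\dots,2L\}^d\cup\{\infty\}$ with the following properties.

1. If $\zeta_u\in I$, then $a(\zeta)=u$ if and only if $\Theta_I\le x(\zeta)$.
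2. For each $y\in\mathbb Z^d$, the principal can determine from $(I,y)$ alone either that $\Theta_I\le y$ fails for every agent, or a menu $\zeta^y$ with $\zeta^y_u\in I$ such that, for every agent, $a(\zeta^y)=u$ if and only if $\Theta_I\le y$.

The second property matters because propensities are confined to $[0,1]$, so many vectors $y$ are not the advantage vector of any menu. All proofs are in Appendix A.

### 3.2 Decompose the policy value into cells

We use one published result [15]. There is an absolute constant $C_0$ such that, for all $d\ge1$ and $0<\eta\le1/3$, some multilinear polynomial of degree at most $C_0\sqrt{d\log(1/\eta)}$ is within $\eta$ of $t_1t_2\cdots t_d$ on $\{0,1\}^d$. Set
$$r=\min\Big\{K-1,\ \big\lceil C_0\sqrt{K\log(2K/\epsilon)}\big\rceil\Big\},\qquad H=2^{r+1},\qquad m=b+2 .$$
Fix a polynomial $\sum_{|S|\le r}\alpha_S\prod_{w\in S}t_w$ that is within $\epsilon/(2K)$ of the product on $\{0,1\}^d$. When $r=d$, take the product itself. This case suffices for Table 1.

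A *dyadic interval of depth $j$* is one of the $2^j$ equal consecutive parts of $\{0,\dots,2^m-1\}$. A *shape* is a vector $s\in\{0,\dots,m\}^d$ whose support $S(s)$ has at most $r$ elements. Write $|s|=\sum_ws_w$. The number of shapes is $M\le(1+dm)^r$.

A *box* of shape $s$ is a product of dyadic intervals of depths $s_w$. A *cell* $\beta$ is a band $I$ together with a box. Let $\chi_\beta\in\{0,1\}$ indicate that the agent's threshold $\Theta_I$ lies in that box. Boxes of one shape are disjoint, so every agent satisfies
$$\sum_{\beta\text{ of shape }s}\chi_\beta\le B. \tag{1}$$

**Proposition 1.** For each level $u$, shape $s$ and policy $\pi$ there is a known map $f_\pi=f_{\pi,u,s}$ with the following properties. It sends $v$ either to a cell of shape $s$ whose band contains $\pi(u,v)$, or to a null symbol $\bot$ with $\chi_\bot=0$. With $J_{u,s}(\pi)=\mathbb E[\chi_{f_\pi(v)}\bar Y_u(\pi(u,v))]$,
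$$\Big|V(\pi)-\sum_{u,s}\alpha_{S(s)}J_{u,s}(\pi)\Big|\le\frac\epsilon2,\qquad |\alpha_S|\le H .$$

The indicator $\chi_\beta$ is not observable, but one agent gives an unbiased estimate of it. Let $\beta$ have band $I$, support $S$ and box $\prod_w(l_w,l'_w]$. To *probe* $\beta$, draw a uniformly random subset $\xi\subseteq S$. Put $y_w=l_w$ for $w\in\xi$ and $y_w=l'_w$ otherwise. Offer the menu $\zeta^y$ of Lemma 1 and record, for $z\in I$,
$$A=2^{|S|}(-1)^{|\xi|}\,\mathbb 1\{a=u\},\qquad R(z)=AY\cdot\begin{cases}z/\zeta^y_u,&Z=1,\\ (1-z)/(1-\zeta^y_u),&Z=0.\end{cases}$$
If Lemma 1 provides no menu, offer any menu and record $A=R(z)=0$.

**Lemma 2.** Almost surely $|A|\le H$ and $|R(z)|\le H$. Given the agent, $\mathbb E[A]=\chi_\beta$ and $\mathbb E[R(z)]=\chi_\beta\bar Y_u(z)$.

### 3.3 Strategic cell refinement

We estimate the $KM$ terms $J_{u,s}$ in parallel, giving each its own $n$ agents in every deployment. If $T>rm$, we first replace $T$ by $rm$. The parameters are
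$$h_0=\lceil\log_2(1/\epsilon)\rceil,\qquad h=\Big\lceil\frac{(rm-h_0)_+}{T}\Big\rceil,\qquad \rho=\frac{\epsilon}{20TKMH},\qquad \gamma=\frac\rho B,$$
$$W=\Big\lceil\frac{2^h}{\gamma}\Big\rceil,\qquad \lambda=\frac{\rho}{H^2W},\qquad \delta'=\frac{\delta}{TKM},\qquad n=\Big\lceil\frac{\log(2|\Pi|/\delta')}{\lambda\rho}\Big\rceil .$$

Fix $(u,s)$. Choose shapes $s^1\le\dots\le s^T=s$ with $|s^t|=\min\{|s|,h_0+th\}$. The *children* of a cell of shape $s^t$ are the cells of shape $s^{t+1}$ that have the same band and a box contained in its box. There are at most $2^h$ of them. Let $f^t_\pi(v)$ be the ancestor of $f_\pi(v)$ of shape $s^t$, or $\bot$ if $f_\pi(v)=\bot$.

**Algorithm 1 (Strategic Cell Refinement, for one pair $(u,s)$).** Let $\mathcal L_1(v)$ contain all cells of shape $s^1$. For $t=1,\dots,T$:

1. **Deploy.** For agent $i=1,\dots,n$, probe a cell $\beta_i$ that equals each member of $\mathcal L_t(v_i)$ with probability $1/W$. With the remaining probability, offer any menu and count all terms for this agent below as zero.

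2. **Prune**, if $t<T$. This step runs offline on the collected batch. Let $p_1$ be uniform on $\Pi$. For $i=1,\dots,n$, set
$$q_i(\beta\mid v)=p_i\{\pi:f^t_\pi(v)=\beta\},$$
$$g_i(\pi)=WA_i\,\mathbb 1\{\beta_i=f^t_\pi(v_i)\}\,\frac{\gamma}{\gamma+q_i(\beta_i\mid v_i)},\qquad p_{i+1}(\pi)\propto p_i(\pi)e^{\lambda g_i(\pi)} .$$
Keep $\mathcal L_t^+(v)=\{\beta\in\mathcal L_t(v):\frac1n\sum_iq_i(\beta\mid v)\ge\gamma\}$. Let $\mathcal L_{t+1}(v)$ consist of the children of the kept cells.

3. **Estimate**, if $t=T$:
$$\hat J_{u,s}(\pi)=\frac Wn\sum_{i=1}^n\mathbb 1\{\beta_i=f_\pi(v_i)\}\,R_i(\pi(u,v_i)).$$

The final estimate is $\hat V=\sum_{u,s}\alpha_{S(s)}\hat J_{u,s}$.

Step 1 is well defined because every list has at most $W$ cells. Indeed, $|\mathcal L_1(v)|\le B2^{h_0+h}\le 2^{h+1}B/\epsilon\le W$. Also $\sum_\beta q_i(\beta\mid v)\le1$, so $|\mathcal L_t^+(v)|\le1/\gamma$ and $|\mathcal L_{t+1}(v)|\le W$.

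## 4 Theoretical Analysis

### 4.1 Overview

By (1), few cells are heavy for any given $v$. We cannot identify them, because $v$ may never have been observed. The pruning step lets the policies vote instead. A policy gains weight when it points to cells that contain agents and currently receive few votes. By (1), the weighted average of the expected gains is at most $\rho$. The multiplicative update then prevents any single policy from gaining much more. Hence no policy has much mass in the discarded cells.

**Lemma 3.** Fix $t<T$ and condition on the earlier deployments. With probability at least $1-\delta'$, every $\pi\in\Pi$ satisfies
$$\mathbb E\Big[\chi_{f^t_\pi(v)}\,\mathbb 1\{f^t_\pi(v)\in\mathcal L_t(v)\setminus\mathcal L^+_t(v)\}\Big]\le10\rho,$$
where the expectation is over a fresh agent.

### 4.2 Global optimality guarantee

**Theorem 1.** Let $\epsilon,\delta\in(0,1/2]$, let $T\ge1$, and let $\Pi$ be any finite policy class. Take $B=L+1$ under Assumption 1, or $B=2b+3$ under Assumption 2. Strategic Cell Refinement uses at most $T$ deployments and
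$$N\le (Kb)^{Cr}\,B\,\frac{(1+\epsilon L^{r})^{1/T}}{\epsilon^3}\,\log\frac{|\Pi|}{\delta}$$
agents, where $C$ is an absolute constant. With probability at least $1-\delta$,
$$\max_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\le\epsilon .$$
On this event, any maximizer of $\hat V$ over $\Pi$ is $2\epsilon$-optimal.

With $T=\lceil b/\log_2(2b)\rceil$, the factor $(1+\epsilon L^r)^{1/T}$ is at most $2(2b)^r$. For fixed $K$ and additive costs, the bound is then $\mathrm{poly}(b)\,\epsilon^{-3}\log(|\Pi|/\delta)$. This number of deployments does not depend on $K$, $\epsilon$, $\mathcal V$ or $\Pi$.

### 4.3 Matching lower bounds

Let $\mathcal V=\{1,\dots,D\}$ and let $\Pi$ contain all policies, so that $\log|\Pi|=DK\log(L+1)$. An algorithm *succeeds* on a class of populations if, for each of them, it returns an $\epsilon$-optimal policy with probability at least $3/4$.

Call an agent *monotone* if raising the propensity of its chosen level never changes its choice. Every agent satisfying Assumption 1 is monotone.

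**Theorem 2.** For each $K\ge2$ there is $\kappa>0$ such that the following holds whenever $\epsilon\le2^{-K-6}$ and $L\ge1/\epsilon$. Consider an algorithm with $T$ deployments and at most $N$ agents.

- **(a)** Success under Assumption 2 requires $N\ge\kappa D\epsilon^{-3}$, even if the potential outcomes are known constants.
- **(b)** Success under Assumption 2 requires $N\ge\kappa D\epsilon^{-3}(\epsilon L)^{1/T}$.
- **(c)** If $T=1$, success requires $N\ge\kappa DL^{K-1}\epsilon^{-2}$ under Assumption 2, and $N\ge\kappa DL^{K}\epsilon^{-2}$ under Assumption 1.
- **(d)** Success requires $N\ge\kappa DL\epsilon^{-3}$ under Assumption 1, and $N\ge\kappa DL^{K-1}\epsilon^{-3}$ for monotone agents.

**Corollary 1.** Fix $K$.

1. For $1/\epsilon\le L\le2/\epsilon$, the minimax exponents are those of Table 1.
2. Under Assumption 2 with $L\ge\epsilon^{-2}$, a sample size of $\mathrm{polylog}(L)\,\epsilon^{-3}\log|\Pi|$ is attainable with $O(\log L/\log\log L)$ deployments, and it requires $\Omega(\log L/\log\log L)$ deployments.

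Thus the evaluation vector alone leaves an exponent that grows with $K$. Removing this growth takes both utility maximization and adaptive deployment. A factor superpolynomial in $K$ or $1/\epsilon$ must still remain.

**Proposition 2.** Let $\epsilon=2^{-k-3}$, where $k$ is an integer with $\binom{K-1}{k}\ge4$. For all $L$ and $T$, success under Assumption 2 requires $N\ge\frac D4\binom{K-1}{k}$.

Taking $k=\lfloor\log_2K\rfloor$ rules out any bound polynomial in $K$, $1/\epsilon$ and $\log|\Pi|$.

## 5 Practicality of Discretization

### 5.1 Real-valued propensities

Under Assumption 2 and with $T=\lceil b/\log_2(2b)\rceil$, precision enters Theorem 1 only through the number of bits. The theorem therefore applies directly to policies stored on a computer, even when costs have atoms. When costs have densities, it also covers exact real values.

**Proposition 3.** Suppose Assumption 2 holds for propensities in $[0,1]$, and each $c_u-c_w$ with $u\ne w$ has conditional density at most $\nu$ given $v$. Rounding a policy down to $G$ changes its value by at most $(2+K^2\nu)/L$.

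It thus suffices to take $b=O(\log(K(1+\nu)/\epsilon))$.

### 5.2 Continuous manipulable features

Suppose the manipulable feature ranges over an arbitrary set split into $K$ pieces. Let policies be constant on each piece for each $v$, as proposed in [1]. Suppose each agent has an additive cost and a fixed cheapest point in each piece. The agent then chooses among those $K$ points, so Assumption 2 holds exactly, with $c_u$ the cost of the cheapest point of piece $u$.

That point, and the outcome there, may differ across agents, which our model allows. Theorem 1 therefore evaluates piecewise constant policies with no discretization bias.

## 6 Conclusion

For a fixed number of levels and arbitrary additive costs, the globally optimal performative policy can be learned at the rate of a one-dimensional threshold problem. This remains true when behavior depends on high-dimensional features in an unrestricted way.

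Several questions remain open.

- The guarantee is statistical. The algorithm enumerates $\Pi$, and an implementation through an optimization oracle would be valuable.
- Under Assumption 2, our bounds match up to logarithmic factors for all $T$ when $K=2$, and for all fixed $K$ when $T=1$ or $T\gtrsim b/\log b$. We do not determine the exact trade-off in between.
- For growing $K$, there is a gap between Theorem 1 and Proposition 2.
- Except for Theorem 2(a), our hard instances let outcomes depend on the agent's hidden type. Some rates may improve when outcomes depend only on reported features.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The advantage vectors of menus with $\zeta_u\in I$ form the set
$$\mathcal R=\bigcup_{z\in I}\{Lz,\dots,Lz+L\}^d .$$
If $x$ lies in the cube of $z$ and $x'$ in the cube of $z'$, then their coordinatewise minimum lies in the cube of $\min(z,z')$. Likewise, their maximum lies in the cube of $\max(z,z')$. So $\mathcal R$ is closed under both operations.

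Fix an agent. It reports $u$ exactly when $u$ beats every $w\ne u$, with ties resolved by its order. Among menus with $\zeta_u\in I$, whether $u$ beats $w$ depends only on $x_w$, and it remains true when $x_w$ increases. Under Assumption 2, this holds because the comparison involves only $\zeta_u-\zeta_w$. For a singleton band, it holds because $\zeta_u$ is fixed and $U_w$ is nondecreasing.

Hence the set of $x\in\mathcal R$ at which the agent reports $u$ is well defined, upward closed in $\mathcal R$, and closed under coordinatewise minimum. Let $\Theta_I$ be its least element, or $\infty$ if it is empty. This proves the first property.

Now fix $y$. Every finite $\Theta_I$ lies in $\mathcal R$. So if $\{x\in\mathcal R:x\le y\}$ is empty, then $\Theta_I\le y$ fails for every agent. Otherwise this set has a greatest element $y^-$, and $\Theta_I\le y$ is equivalent to $\Theta_I\le y^-$. Take $\zeta^y$ to be any menu with $\zeta^y_u\in I$ and advantage vector $y^-$. ∎

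### A.2 Proof of Proposition 1

Let $P$ be the chosen polynomial. Since $|P|\le2$ on $\{0,1\}^d$, Möbius inversion gives
$$|\alpha_S|=\Big|\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}P(\mathbb 1_{S'})\Big|\le2^{r+1}=H.$$

Fix $u,\pi,v$. Let $\zeta=\zeta(v,\pi)$ and $x=x(\zeta)$, and let $I$ be the band of $\zeta_u$. Since $1\le x_w+1<2^m$, the binary expansion of $x_w+1$ partitions $\{0,\dots,x_w\}$ into dyadic intervals with distinct depths in $\{1,\dots,m\}$.

Given a shape $s$, take the interval of depth $s_w$ from this partition for each $w\in S(s)$, and take the full range for the other coordinates. Let $f_{\pi,u,s}(v)$ be the resulting box together with the band $I$. If a required interval is missing, let it be $\bot$.

If $\Theta_I\neq\infty$, expanding the product shows that for $|S|\le r$,
$$\prod_{w\in S}\mathbb 1\{(\Theta_I)_w\le x_w\}=\sum_{s:\,S(s)=S}\chi_{f_{\pi,u,s}(v)} .$$
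By Lemma 1 and the choice of $P$,
$$\Big|\mathbb 1\{a(\zeta)=u\}-\sum_s\alpha_{S(s)}\chi_{f_{\pi,u,s}(v)}\Big|\le\frac{\epsilon}{2K}.$$
If $\Theta_I=\infty$, both terms vanish. Multiply by $\bar Y_u(\zeta_u)\in[-1,1]$, sum over $u$, and take expectations. ∎

### A.3 Proof of Lemma 2

We have $|A|\le2^r$, and the ratio in $R(z)$ is at most 2 because $z$ and $\zeta_u^y$ share a band.

Write $y^\xi$ for the corner selected by $\xi$. Inclusion–exclusion gives
$$\chi_\beta=\sum_{\xi\subseteq S}(-1)^{|\xi|}\mathbb 1\{\Theta_I\le y^\xi\}.$$
By Lemma 1, $A=2^{|S|}(-1)^{|\xi|}\mathbb 1\{\Theta_I\le y^\xi\}$, so $\mathbb E[A]=\chi_\beta$.

Condition also on $\xi$. If $A\ne0$, the agent reported $u$, so $Z\sim\mathrm{Bernoulli}(\zeta^y_u)$ and $Y=Y_u(Z)$. For $0<\zeta^y_u<1$, the weighted outcome has mean $\bar Y_u(z)$. For $\zeta^y_u\in\{0,1\}$, the band is a singleton, so $z=\zeta^y_u$ and the same holds. Thus $\mathbb E[R(z)\mid\xi]=A\bar Y_u(z)$. Averaging over $\xi$ finishes the proof. ∎

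### A.4 Proof of Lemma 3

Drop the index $t$. Let $\mathbb E_i$ denote expectation given the first $i-1$ agents of the batch and their probes, which determine $p_i$ and $q_i$. By Lemma 2,
$$\mu_i(\pi):=\mathbb E_i\,g_i(\pi)=\mathbb E\Big[\chi_{f_\pi(v)}\mathbb 1\{f_\pi(v)\in\mathcal L(v)\}\frac{\gamma}{\gamma+q_i(f_\pi(v)\mid v)}\Big].$$
The last expectation is over a fresh agent, and its integrand is zero when $f_\pi(v)=\bot$. By (1),
$$\sum_\pi p_i(\pi)\mu_i(\pi)=\mathbb E\sum_{\beta\in\mathcal L(v)}\chi_\beta\frac{\gamma\,q_i(\beta\mid v)}{\gamma+q_i(\beta\mid v)}\le\gamma B=\rho. \tag{2}$$

We have $|g_i(\pi)|\le HW$, and $g_i(\pi)\neq0$ with conditional probability at most $1/W$. Hence $|\lambda g_i(\pi)|\le1$ and $\lambda^2\mathbb E_i\,g_i(\pi)^2\le\lambda^2H^2W=\lambda\rho$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_i\,e^{\pm\lambda g_i(\pi)}\le1\pm\lambda\mu_i(\pi)+\lambda\rho. \tag{3}$$

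Let $\Phi_i=|\Pi|^{-1}\sum_\pi\exp(\lambda\sum_{j\le i}g_j(\pi))$, so that $\Phi_0=1$ and $\Phi_i/\Phi_{i-1}=\sum_\pi p_i(\pi)e^{\lambda g_i(\pi)}$. By (2) and (3), $\mathbb E\Phi_n\le e^{2n\lambda\rho}$. Recall that $\log(2|\Pi|/\delta')\le n\lambda\rho$. By Markov's inequality, with probability at least $1-\delta'/2$,
$$\sum_ig_i(\pi)\le3n\rho\quad\text{for all }\pi .$$

By (3), the variable $\exp(\lambda\sum_i(\mu_i(\pi)-g_i(\pi))-n\lambda\rho)$ has mean at most 1. Markov's inequality and a union bound give, with probability at least $1-\delta'/2$,
$$\sum_i(\mu_i(\pi)-g_i(\pi))\le2n\rho\quad\text{for all }\pi .$$
On both events, $\frac1n\sum_i\mu_i(\pi)\le5\rho$ for all $\pi$.

If $\beta\in\mathcal L(v)\setminus\mathcal L^+(v)$, convexity gives
$$\frac1n\sum_i\frac{\gamma}{\gamma+q_i(\beta\mid v)}\ge\frac{\gamma}{\gamma+\frac1n\sum_iq_i(\beta\mid v)}\ge\frac12 .$$
So the expectation in the lemma is at most $\frac2n\sum_i\mu_i(\pi)\le10\rho$. ∎

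### A.5 Proof of Theorem 1

**Mass outside the last list.** Fix $(u,s)$, and suppose the conclusion of Lemma 3 holds for all $t<T$. Consider an agent with $\chi_{f_\pi(v)}=1$ and $f_\pi(v)\notin\mathcal L_T(v)$. Every ancestor of this cell also has indicator 1, and $f_\pi^1(v)\in\mathcal L_1(v)$. So $f^t_\pi(v)\in\mathcal L_t(v)\setminus\mathcal L_t^+(v)$ for some $t<T$. Therefore
$$\tilde J(\pi):=\mathbb E\big[\chi_{f_\pi(v)}\bar Y_u(\pi(u,v))\mathbb 1\{f_\pi(v)\in\mathcal L_T(v)\}\big]$$
satisfies $|\tilde J(\pi)-J_{u,s}(\pi)|\le10(T-1)\rho$.

**The last deployment.** Given the earlier deployments, $\hat J_{u,s}(\pi)$ is an average of $n$ i.i.d. terms. By Lemma 2 their mean is $\tilde J(\pi)$. Each is bounded by $HW$ in absolute value and is nonzero with probability at most $1/W$. So (3) holds for these terms, with $\tilde J(\pi)$ in place of $\mu_i(\pi)$. The Chernoff bound gives
$$\mathbb P\big(|\hat J_{u,s}(\pi)-\tilde J(\pi)|>2\rho\big)\le2e^{-n\lambda\rho}\le\delta'/|\Pi| .$$

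**Total error.** With probability at least $1-TKM\delta'=1-\delta$, we have $|\hat J_{u,s}(\pi)-J_{u,s}(\pi)|\le10T\rho$ for all $u,s,\pi$. By Proposition 1,
$$|\hat V(\pi)-V(\pi)|\le\frac\epsilon2+KMH\cdot10T\rho=\epsilon .$$

**Sample size.** We have $N=TKMn$ and
$$n=O\big(H^2\,2^hB\rho^{-3}\log(2|\Pi|/\delta')\big).$$
Since $2^m=4L$ and $2^{-h_0}\le\epsilon$,
$$2^h\le2\max\{1,\epsilon(4L)^r\}^{1/T}\le2\cdot4^r(1+\epsilon L^r)^{1/T}.$$
Each of $T\le rm$, $K$, $M$ and $H$ is at most $(Kb)^{O(r)}$, which gives the stated bound. Replacing a larger $T$ by $rm$ costs at most a factor $(1+\epsilon L^r)^{1/(rm)}\le2$. ∎

### A.6 Proof of Theorem 2

**A testing lemma.** All the constructions first describe a single context. A *hard family* consists of a random parameter $\omega$, populations $P_{\omega,0},\dots,P_{\omega,J}$ with $J\ge4$, and disjoint sets of menus $S_{\omega,1},\dots,S_{\omega,J}$. We require that under $P_{\omega,j}$, for $j\ge1$, every menu outside $S_{\omega,j}$ is worse than the best menu by at least $4\epsilon$.

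Let $v$ be uniform on $\{1,\dots,D\}$. Give each context its own population $P_{\omega,j}$, with $j$ uniform on $\{1,\dots,J\}$ and all parameters drawn independently.

Fix a context, and regard everything about the other contexts as internal randomness of the algorithm. This yields a single-context algorithm whose menus in each deployment depend only on earlier deployments and on that randomness. It sees at most $N/D$ agents in expectation under any population. Let $\mathbb P_{\omega,j}$ be the law of its transcript, including its randomness, under $P_{\omega,j}$.

**Lemma 4.** If $\frac1J\sum_{j=1}^J\mathbb E_\omega\mathrm{TV}(\mathbb P_{\omega,0},\mathbb P_{\omega,j})\le\frac14$ for every context, then the algorithm does not succeed.

*Proof.* The sets $S_{\omega,j}$ are disjoint, so the returned menu at a given context lies in the correct set with probability at most $1/J+1/4\le1/2$. The fraction of missed contexts thus has mean at least $1/2$. It therefore exceeds $1/4$ with probability at least $1/3$, and in that case the loss in value exceeds $\epsilon$. Some fixed choice of the parameters has failure probability at least $1/3$. ∎

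We often use a special case with no $\omega$. Suppose one agent's feedback has the same law under $P_0$ and $P_j$ outside $S_j$, and divergence $\mathrm{KL}\le\eta$ inside $S_j$. The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\eta N/D$. By Pinsker's and Jensen's inequalities, success requires
$$N\ge DJ/(8\eta). \tag{4}$$

**Part (a).** We adapt the equal-revenue construction of [11]. Levels above 2 are prohibitively costly. All untreated outcomes are 0, while $Y_1(1)=1$ and $Y_2(1)=1/2$.

Let $F(x)$ be the probability of reporting 2 when $\zeta_1-\zeta_2=x$. Every nonincreasing $F$ with values in $[0,1]$ arises from some law of $c_1-c_2$. Under $P_0$, let
$$F(x)=1\ \ (x<0),\qquad F(x)=\frac1{2(1+x)}\ \ (x\ge0).$$
A menu with $x<0$ has value at most $1/2$. A menu with $x\ge0$ has value at most $1-F(x)(1+x)/2$, with equality when $\zeta_1=1$. Under $P_0$ this bound is $3/4$.

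Let $J$ be the power of two in $(1/(64\epsilon),1/(32\epsilon)]$, and let $S_j=\{\zeta:(j-1)/J\le x<j/J\}$. Under $P_j$, replace $F$ on this interval by the constant $F(j/J)$. The left endpoint is a grid point, and its value is at least $3/4+1/(8J)\ge3/4+4\epsilon$. So the family is hard.

On $S_j$, both versions of $F$ lie in $[1/4,1/2]$ and differ by at most $1/(2J)$. Hence $\eta\le2/J^2$, and (4) gives $N\ge DJ^3/16$.

**Conventions for parts (b)–(d).** All potential outcomes are 0 except $Y_1(1)\in\{-1,1\}$, which we call the agent's *sign*. Signs are independent and fair unless stated otherwise. We reveal the sign whenever the report is 1, which can only help the algorithm.

At least a quarter of the agents always report 1, and at least a quarter always report 2. The rest form *groups* of mass $\Delta$ each. The three observations $(1,+)$, $(1,-)$ and $2$ then each have probability at least $1/8$. If we modify one group without changing the probabilities of reports above 2, then at every menu the two feedback laws satisfy
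$$\mathrm{KL}\le\chi^2\le3\cdot8\Delta^2=24\Delta^2. \tag{5}$$

**Part (b).** Only levels 1 and 2 are used. Put $x=L(\zeta_1-\zeta_2)$. An agent with $c_1-c_2=(\theta-\frac12)/L$ reports 1 exactly when $x\ge\theta$, and we call $\theta$ its cutoff.

Let $J=\lfloor1/(16\epsilon)\rfloor$, $\Delta=1/(2J)$ and $k=\lfloor(L/J)^{1/T}\rfloor\ge\frac12(\epsilon L)^{1/T}$. Split $\{0,\dots,Jk^T-1\}$ into $J$ consecutive blocks of length $k^T$. Draw $\omega_j$ uniformly from block $j$, independently over $j$.

Half of group $j$ has cutoff $\omega_j$ and half has cutoff $\omega_j+1$. This defines $P_{\omega,0}$. Under $P_{\omega,j}$, these two halves have signs $+1$ and $-1$ respectively. The feedback law changes only on $S_{\omega,j}=\{x=\omega_j\}$. The value is $\zeta_1\Delta/2$ there and 0 elsewhere. This set contains a menu with $\zeta_1=1$, and $\Delta/2\ge4\epsilon$, so the family is hard.

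Fix $j$ and put $n_0=k/(3072\Delta^2)$. *Truncate* the algorithm: once $\lfloor n_0\rfloor$ menus with $x$ in block $j$ have been offered, replace every further such menu by one with $x=-L$.

Write positions within block $j$ using $T$ digits in base $k$. Let $I_t$ be the interval of positions that share their first $t$ digits with $\omega_j$. Define an auxiliary process $\mathbb Q_\omega$ in which, during deployment $t$, all of group $j$ has cutoff $\min I_t$ and fair signs. For $x\notin I_t$, its feedback law agrees with both $P_{\omega,0}$ and $P_{\omega,j}$. For $x\in I_t$, inequality (5) applies.

Under the auxiliary process, the feedback before deployment $t$ depends on $\omega_j$ only through its first $t-1$ digits. The menus of deployment $t$ are therefore independent of digit $t$. Each such menu in block $j$ falls in $I_t$ with probability at most $1/k$. By the chain rule, the truncated algorithm satisfies
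$$\mathbb E_\omega\mathrm{KL}(\mathbb Q_\omega\|\mathbb P^{\rm tr}_{\omega,i})\le24\Delta^2n_0/k=1/128,\qquad i\in\{0,j\}.$$
Pinsker's, Jensen's and the triangle inequality give $\mathbb E_\omega\mathrm{TV}(\mathbb P^{\rm tr}_{\omega,0},\mathbb P^{\rm tr}_{\omega,j})\le1/8$.

Let $\mathcal T_j$ be the event that more than $n_0$ menus in block $j$ are requested. Outside $\mathcal T_j$, the truncated and original runs coincide. So for any event $E$,
$$\mathbb P_{\omega,j}(E)\le\mathbb P^{\rm tr}_{\omega,j}(E\cup\mathcal T_j)\le\mathbb P_{\omega,0}(E)+\mathbb P_{\omega,0}(\mathcal T_j)+\mathrm{TV}(\mathbb P^{\rm tr}_{\omega,0},\mathbb P^{\rm tr}_{\omega,j}).$$
The blocks are disjoint, so Markov's inequality gives $\sum_j\mathbb P_{\omega,0}(\mathcal T_j)\le N/(Dn_0)$. The average in Lemma 4 is thus at most $1/8+N/(DJn_0)$. Success requires $N\ge DJn_0/8$, which is of order $D\epsilon^{-3}k$.

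**Part (c).** Under Assumption 2, let $x(\zeta)=(L(\zeta_1-\zeta_w))_{w\ge2}$. For an integer vector $\theta$, the utilities $U_1(z)=z$ and $U_w(z)=z+(\theta_w-\frac12)/L$ make an agent report 1 exactly when $x(\zeta)\ge\theta$.

Under Assumption 1, add a coordinate $x_1=L\zeta_1$, and lower $U_1(z)$ to a constant below all other utilities when $Lz<\theta_1$. The agent again reports 1 exactly when $x(\zeta)\ge\theta$.

Let $\Omega=\{x(\zeta):\zeta_1\ge1/2\}$. Then $|\Omega|\ge L^{K-1}$ in the first case and $|\Omega|\ge L^K/2$ in the second. Take $J=4$ and $\Delta=2^{K+3}\epsilon\le1/8$. Let $\omega_1,\dots,\omega_4$ be distinct uniformly random points of $\Omega$.

A member of group $j$ has $\theta=\omega_j+\xi$, where $\xi$ is a uniform binary vector. Under $P_{\omega,j}$, its sign is $(-1)^{|\xi|}$ instead of fair. We have
$$\sum_\xi(-1)^{|\xi|}\mathbb 1\{x\ge\omega_j+\xi\}=\mathbb 1\{x=\omega_j\}.$$
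So the feedback law changes only on $S_{\omega,j}=\{x=\omega_j\}$. The value is 0 outside this set and reaches at least $2^{-K-1}\Delta=4\epsilon$ inside it.

With one deployment, all menus are independent of $\omega$. By (5),
$$\mathbb E_\omega\mathrm{KL}(\mathbb P_{\omega,0}\|\mathbb P_{\omega,j})\le\frac{24\Delta^2N}{D|\Omega|}.$$
By Pinsker's inequality and Lemma 4, success requires $N\ge D|\Omega|/(192\Delta^2)$.

**Part (d).** Let $\ell=1$ for the first claim and $\ell=K-1$ for the second. Put
$$\sigma(\zeta)=L(\zeta_1-\zeta_2-\dots-\zeta_{\ell+1}).$$
There are $n_1=\lfloor1/(32\epsilon)\rfloor\le L/32$ groups of mass $\Delta=1/(2n_1)$. Under $P_0$, group $i$ reports 1 if $\sigma(\zeta)\ge i$ and reports 2 otherwise.

The alternatives are indexed by the points $p\in G^{\ell+1}$ with $p_1\ge1/2$ and $\sigma(p)\in\{1,\dots,n_1\}$. To count them, choose $\sigma(p)$, then $p_2\in[1/2,5/8]$, and then $p_3,\dots,p_{\ell+1}\in[0,1/(8K)]$. Each choice determines a grid point $p_1\in[1/2,1]$. Hence $J\ge n_1\max\{1,(L/(8K))^\ell\}\ge4$.

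Let $S_p$ be the set of menus that begin with $p$. Under $P_p$, half of group $\sigma(p)$ has sign $+1$. The other half has sign $-1$ and reports 2 on $S_p$. Outside $S_p$, the feedback law is unchanged and the value is 0. On $S_p$, the value is $p_1\Delta/2\ge4\epsilon$. By (4) and (5), success requires $N\ge DJ/(192\Delta^2)\ge\kappa DL^\ell\epsilon^{-3}$.

It remains to check that these agents belong to the stated classes. The function $\sigma$ is strictly monotone in each of its arguments. So even after $p$ is removed, the set on which an agent reports 1 is closed under raising $\zeta_1$ and lowering the other propensities. All the agents are therefore monotone.

For $\ell=1$, let $U_2(z)=z$ and $U_w\equiv-2$ for $w>2$. Let $U_1(z)$ be the largest $z'$ such that the agent reports 1 at $(z,z')$, or $-1$ if there is none. Then $U_1$ is nondecreasing. With ties resolved in favor of level 1, these utilities reproduce the agent's choices, so Assumption 1 holds. ∎

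### A.7 Proof of Corollary 1

The upper bounds in the first two rows of Table 1 follow from Theorem 1, using $r\le K-1$ and either $T=1$ or $T=b$. For the last row, offer uniformly random menus. Importance weighting and Bernstein's inequality then evaluate all policies from $O((L+1)^K\epsilon^{-2}\log(|\Pi|/\delta))$ agents. The lower bounds are Theorem 2(a), (c) and (d).

For the second claim, sufficiency was shown after Theorem 1. If $L\ge\epsilon^{-2}$, Theorem 2(b) forces $L^{1/(2T)}\le\mathrm{polylog}(L)$, so $T=\Omega(\log L/\log\log L)$. ∎

### A.8 Proof of Proposition 2

We hide a parity inside a conjunction, as in [18]. Outcomes are as in parts (b)–(d) above, but the population is different.

Each agent draws a uniformly random set $\Gamma\subseteq\{2,\dots,K\}$. Its costs are $c_1=0$, $c_w=-1/(2L)$ for $w\in\Gamma$, and $c_w=2$ otherwise. With $\mathcal A(\zeta)=\{w\ge2:\zeta_w\ge\zeta_1\}$, it reports 1 exactly when $\Gamma\cap\mathcal A(\zeta)=\emptyset$. Under $P_0$, signs are fair. For each $k$-element set $S\subseteq\{2,\dots,K\}$, the sign under $P_S$ is $(-1)^{|\Gamma\cap S|}$.

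Under $P_S$, a menu has value $\zeta_12^{-|\mathcal A(\zeta)|}\mathbb 1\{S\subseteq\mathcal A(\zeta)\}$. The maximum is $2^{-k}$, and menus with $\mathcal A(\zeta)\ne S$ lose at least $2^{-k-1}=4\epsilon$. So this is a hard family with $J=\binom{K-1}k$.

At a menu $\zeta$, the feedback laws under $P_0$ and $P_S$ are within total variation $2^{-|\mathcal A(\zeta)|}\mathbb 1\{S\subseteq\mathcal A(\zeta)\}$. The sum of these bounds over $S$ is at most 1. Coupling the two runs until they first differ gives $\sum_S\mathrm{TV}(\mathbb P_0,\mathbb P_S)\le N/D$. By Lemma 4, success requires $N\ge DJ/4$. ∎

### A.9 Proof of Proposition 3

Rounding down changes each difference $\zeta_u-\zeta_w$ by less than $1/L$. Given $v$, each of the $\binom K2$ pairwise comparisons therefore changes with probability at most $\nu/L$. If none changes, the report is the same and the expected outcome moves by at most $2/L$. Otherwise it moves by at most 2. The total change is at most $2/L+K^2\nu/L$. ∎
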